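Claude

*Autonomous unpublished manuscript*

УДК 519.61

# A SHORT PROOF OF THE LOCAL CONVERGENCE THEOREM FOR THE GAUSS-NEWTON-POTRA METHOD

We give a short self-contained proof of the theorem of Shakhno, Yarmola and Shunkin on local convergence of the Gauss-Newton-Potra method for nonlinear least squares problems. The theorem assumes Lipschitz conditions on a derivative and on divided differences, and a solution with a full-rank Jacobian and a sufficiently small residual. Its hypotheses, its radius and all seven constants of its error estimate are retained. Each iteration is treated as a linear least squares problem, and only the normal matrix at the solution has its inverse bounded.

*2010 Mathematics Subject Classification:* 49M15, 65F20, 65H10.

*Keywords:* least squares problem; Gauss-Newton-Potra method; divided differences; radius of convergence.

**1. Introduction.** When a derivative is available for only one part of a residual function, the Gauss-Newton method can be run with divided differences in place of the missing derivative. Consider the problem

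$$\min_{x\in\mathbb R^p}\ \tfrac12\|F(x)+G(x)\|^2, \tag{1}$$

where $F,G\colon\mathbb R^p\to\mathbb R^m$, $m\ge p$, $F$ is continuously differentiable and $G$ is continuous. Starting from $x_0,x_{-1},x_{-2}$, the Gauss-Newton-Potra method [7, 8] computes

$$\begin{aligned}x_{k+1}&=x_k-(A_k^TA_k)^{-1}A_k^T(F(x_k)+G(x_k)),\quad k\ge0,\\ A_k&=F'(x_k)+G(x_k,x_{k-1})+G(x_{k-2},x_k)-G(x_{k-2},x_{k-1}).\end{aligned} \tag{2}$$

This combination of divided differences was studied for operator equations by Potra [5], and for least squares problems by Shakhno and Gnatyshyn [6].

Shakhno, Yarmola and Shunkin [8, Theorem 1] gave a convergence ball and an error estimate for (2), improving on [7]. They bound $(A_k^TA_k)^{-1}$ by the Banach lemma and carry the resulting fractions through an induction. They then reduce the estimate to a two-term recurrence and refer elsewhere for its convergence. The same scheme is written out in full for the Kurchatov variant in [1]. The later papers [2, 3, 9] treat related methods, and we know of no other proof of the theorem of [8].

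We prove that theorem without the Banach lemma, without a bound for $(A_k^TA_k)^{-1}$, and without the auxiliary recurrence. One orthogonality identity bounds the new error, and convergence follows because the largest of three consecutive errors contracts. Ferreira, Gonçalves and Oliveira [4, Lemma 17] use an identity of this kind to prove uniqueness of the solution; here it is applied to the iteration itself. The resulting inequality is an elementary relative of the classical perturbation bounds for linear least squares [10].

The proof also closes a gap. With $e_k$ denoting the error of $x_k$, the argument in [8] replaces $(e_k+e_{k-2})e_{k-1}$ by $2e_{k-2}e_{k-1}$. This requires $e_k\le e_{k-2}$, which arbitrary initial points need not satisfy. No ordering of the errors is assumed below.

**2. Convergence Analysis.** Vector norms are Euclidean and operator norms are the induced ones. Let $D\subseteq\mathbb R^p$ be open and convex, and let $\Omega(x^*,r)=\{x:\|x-x^*\|<r\}$. Divided differences of the first and second order are linear operators satisfying

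$$G(x,y)(x-y)=G(x)-G(y),\qquad G(u,x,y)(x-y)=G(u,x)-G(u,y).$$

They need not be symmetric in their arguments.

**Theorem 1** ([8]). *Let $F$ be continuously differentiable and $G$ continuous on $D$, and let $x^*\in D$ solve (1). Put $A_*=F'(x^*)+G(x^*,x^*)$, and suppose that $A_*^TA_*$ is invertible with $\|(A_*^TA_*)^{-1}\|\le B$. Let $0\le L_0\le L$ and $M,N\ge0$ be such that, for all $x,y,u,v\in D$,*

$$\|F'(x)-F'(x^*)\|\le L_0\|x-x^*\|, \tag{3}$$

$$\|F'(x)-F'(y)\|\le L\|x-y\|, \tag{4}$$

$$\|G(x,y)-G(u,v)\|\le M(\|x-u\|+\|y-v\|), \tag{5}$$

$$\|G(u,x,y)-G(v,x,y)\|\le N\|u-v\|. \tag{6}$$

*Write $K=L_0+2M$, $\ell=L/2+M$ and $d(r)=Kr+2Nr^2$. Suppose that*

$$\|F(x^*)+G(x^*)\|\le\eta,\qquad \|A_*\|\le\alpha,\qquad BK\eta\le1, \tag{7}$$

*and that $\Omega=\Omega(x^*,r_*)\subseteq D$, where $r_*>0$ is the root of*

$$q(r)=B\big[(\alpha+d(r))(\ell r+4Nr^2)+(K+2Nr)\eta+(2\alpha+d(r))d(r)\big]-1. \tag{8}$$

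*Then, for any $x_0,x_{-1},x_{-2}\in\Omega$, the iterates (2) exist, stay in $\Omega$ and tend to $x^*$. For every $k\ge0$ the errors $e_k=\|x_k-x^*\|$ satisfy*

$$\begin{aligned}e_{k+1}\le{}&C_1e_k+C_2e_k^2+C_3e_{k-1}e_{k-2}+C_4e_k^3+C_5e_ke_{k-1}e_{k-2}\\&+C_6e_k^2e_{k-1}e_{k-2}+C_7e_ke_{k-1}^2e_{k-2}^2,\end{aligned} \tag{9}$$

*where $g=B\big[1-B(2\alpha+d(r_*))d(r_*)\big]^{-1}$ and*

$$\begin{gathered}C_1=g\eta K,\quad C_2=g\alpha\ell,\quad C_3=2g\eta N,\quad C_4=gK\ell,\\ C_5=4g\alpha N,\quad C_6=g(4L_0+L+10M)N,\quad C_7=8gN^2.\end{gathered}$$

*Proof.* Translate so that $x^*=0$, and write $H=F+G$, $r=r_*$, $d=d(r_*)$. The right-hand side of (9) is the expansion of $gU(e_k,e_{k-1},e_{k-2})$, where

$$U(a,b,c)=(\alpha+Ka+2Nbc)(\ell a+4Nbc)a+\eta(Ka+2Nbc).$$

We have $B\alpha^2\ge\|(A_*^TA_*)^{-1}\|\,\|A_*^TA_*\|\ge1$. Also $\ell+N>0$, since otherwise $q\equiv-1$. Hence $U(t,t,t)/t$ is positive and strictly increasing for $t>0$. The equation $q(r)=0$ reads

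$$\frac1g=\frac1B-(2\alpha+d)d=(\alpha+d)(\ell r+4Nr^2)+\frac{\eta d}{r}=\frac{U(r,r,r)}r. \tag{10}$$

In particular, $g>0$ and $d^2<1/B\le\alpha^2$.

Let $x,y,z\in\Omega$, with norms $a,b,c$, stand for $x_k,x_{k-1},x_{k-2}$. Put

$$\begin{gathered}P=G(x,y)+G(z,x)-G(z,y),\qquad A=F'(x)+P,\\ \delta=\|A-A_*\|,\qquad v=H(x)-H(0)-Ax.\end{gathered}$$

Steps 1–3 show that the next iterate $x_+$ exists and that $\|x_+\|\le gU(a,b,c)$.

*Step 1. Bounds for $\delta$ and $v$.* Let

$$E(u,w)=G(u,w)-G(u,0)-G(0,w)+G(0,0)=[G(u,w,0)-G(0,w,0)]w.$$

By (5) and (6), $\|E(u,w)\|\le\min\{2M\|u\|,\,2M\|w\|,\,N\|u\|\|w\|\}$. Cancelling terms verifies that

$$\begin{aligned}P-G(0,0)&=[G(x,y)-G(0,y)]+[G(z,x)-G(z,0)]-E(z,y),\\ P-G(x,0)&=[G(z,x)-G(z,0)]+E(x,y)-E(z,y),\\ P-G(0,x)&=[G(x,y)-G(0,y)]+E(z,x)-E(z,y).\end{aligned}$$

Each bracket has norm at most $Ma$. The first identity and (3) give

$$\delta\le Ka+Nbc\le d. \tag{11}$$

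Next, $G(x)-G(0)=G(x,0)x=G(0,x)x$, and integrating (4) along $[0,x]$ gives $\|F(x)-F(0)-F'(x)x\|\le La^2/2$. Using the second identity if $b\le c$, and the third otherwise, we get

$$\|v\|\le(\ell a+Nbc+\mu)a,\qquad \mu=\min\{Na,2M\}\cdot\min\{b,c\}. \tag{12}$$

*Step 2. Orthogonality.* For every $u\in\mathbb R^p$ we have $\|u\|/B\le\|A_*^TA_*u\|$, and therefore

$$(1/B-\alpha\delta)\|u\|\le\|A_*^TAu\|. \tag{13}$$

By (10) and (11), $\alpha\delta<1/B$. Thus $A$ is injective, so $x_+$ exists and minimizes

$$u\mapsto\|H(x)+A(u-x)\|=\|H(0)+v+Au\|.$$

Its residual $s=H(0)+v+Ax_+$ satisfies $A^Ts=0$, and comparison with $u=0$ gives $\|s\|\le\eta+\|v\|$.

By (5), $G(u)-G(0)=G(0,0)u+O(\|u\|^2)$, so $H'(0)=A_*$. Since $0$ solves (1), it follows that $A_*^TH(0)=0$. The two orthogonality relations give

$$A_*^TAx_+=(A_*-A)^Ts-A_*^Tv.$$

Hence, by (13),

$$(1/B-\alpha\delta)\|x_+\|\le(\alpha+\delta)\|v\|+\eta\delta. \tag{14}$$

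*Step 3. The constants in (9).* Write $U=U(a,b,c)$. By (10) and the inequalities $d\le\alpha$, $M\le\ell$, $M\le K$,

$$M/g\le2\alpha\ell(Mr+4Nr^2)+\eta Kd/r\le4d(\alpha\ell+\eta K/r).$$

Since $a\le r$, this gives $Ma^2/4\le dg(\alpha\ell a^2+\eta Ka)\le dgU$. Also

$$\mu\le\sqrt{2MNa\,bc}\le Ma/4+2Nbc,$$

so (12) yields $\|v\|\le(\ell a+3Nbc)a+dgU$. Substitute this and (11) into (14), and then use (10):

$$(1/B-\alpha d)\|x_+\|\le U+(\alpha+d)dgU=(1/B-\alpha d)\,gU.$$

Thus $\|x_+\|\le gU$.

*Step 4. Convergence.* Choose $\rho\in(0,r)$ with $e_0,e_{-1},e_{-2}\le\rho$. By (10), $\theta=gU(\rho,\rho,\rho)/\rho<1$. If three consecutive errors are at most $t\le\rho$, then the next iterate exists and its error is at most $gU(t,t,t)\le\theta t$. By induction, all iterates exist and

$$e_k\le\theta^{\lceil k/3\rceil}\rho,\qquad k\ge-2.$$

So they stay in $\Omega$ and converge to $x^*$, and Step 3 gives (9) for every $k\ge0$. □

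The second identity in Step 1 is the regrouping used in [8, (11)], following Potra's analysis [5]. The passage to a smaller ball in Step 4 is standard; see, for example, [1].

The lower bound on the order in [8, Corollary 1] follows in the usual way.

**Corollary 1.** *Under the hypotheses of Theorem 1 with $\eta=0$, the iterates converge with R-order at least $\tau=1.839\ldots$, the real root of $\tau^3=\tau^2+\tau+1$.*

*Proof.* By (9), $e_{k+1}\le Ce_k(e_k+e_{k-1}e_{k-2})$ for some constant $C$. Hence the errors are eventually non-increasing, and the same inequality one step earlier gives $e_k\le C(1+r_*)e_{k-1}e_{k-2}$ for large $k$. Thus $e_{k+1}\le\gamma^2e_ke_{k-1}e_{k-2}$ for some $\gamma>0$ and all large $k$. Choose $\lambda\in(0,1)$ such that $\gamma e_k\le\lambda^{\tau^k}$ at three consecutive large indices. By induction this bound holds at all later ones. □

Step 3 serves only to recover the exact form of (9). Convergence alone does not need it, and holds with a better radius.

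**Corollary 2.** *Under the hypotheses of Theorem 1, put*

$$\varphi(t)=(\alpha+Kt+Nt^2)(\ell t+2Nt^2)+\eta(K+Nt),\qquad \psi(t)=1/B-\alpha(Kt+Nt^2).$$

*The equation $\varphi(t)=\psi(t)$ has a unique positive root $R$. It satisfies $R\ge r_*$, strictly unless $K=N=0$. If $\Omega(x^*,R)\subseteq D$, then for any three initial points in this ball the iterates (2) exist, stay in it and tend to $x^*$.*

*Proof.* The function $\varphi-\psi$ is strictly increasing and unbounded on $[0,\infty)$. By (10), its value at $r_*$ is at most $-(\alpha+d(r_*))d(r_*)$. This proves the claims about $R$.

The bounds $\delta\le Ka+Nbc$ and (12) hold for all $x,y,z\in D$, and Step 2 needs only $\alpha\delta<1/B$. Let $a,b,c\le t\le\rho<R$ with $\rho>0$. Then $\mu\le Nt^2$ and $1/B-\alpha\delta\ge\psi(\rho)>\varphi(\rho)>0$. So (14) gives $\|x_+\|\le\theta t$ with $\theta=\varphi(\rho)/\psi(\rho)<1$, and the induction of Step 4 applies. □

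**3. Numerical example.** We compare the two radii on Example 3 of [8]:

$$F(x)=\begin{pmatrix}x^3-0.5x^2-1.75\\2x^2-2\end{pmatrix},\qquad G(x)=\begin{pmatrix}|x^2-2|\\|x+1|\end{pmatrix},\qquad x^*=0.5.$$

On $D=(0.1,\,0.9)$ one may take $L_0=\sqrt{26.24}$, $L=\sqrt{35.36}$, $M=1$, $N=\eta=0$ and $\alpha^2=1/B=9.5625$. The radii solve

$$K(K+\ell)r_*^2+\alpha(2K+\ell)r_*=1/B,\qquad K\ell R^2+\alpha(K+\ell)R=1/B.$$

Hence $r_*\approx0.1416$, as in [8], while $R\approx0.2337$. Both balls lie in $D$.

**4. Conclusions.** Theorem 1 of [8] follows from elementary bounds on the divided differences and the single inequality (14). Its error estimate holds with the original constants from the first iteration on, whatever the order of the initial errors. The same inequality gives convergence on the ball of radius $R\ge r_*$ whenever that ball lies in $D$.
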